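# ROOT-n ESTIMATION OF ENTROPY FOR DENSITIES WITH UNBOUNDED SUPPORT: CRITICAL SMOOTHNESS, RATIO MOMENTS AND TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the entropy of a density $f$ on $\mathbb R^d$ which may vanish and may have unbounded support. Let $F(x)$ be the Hölder norm of order $s$ of $f$ on the unit neighbourhood of $x$. Suppose that $F(X)/f(X)$ has a bounded moment of order $j\ge1$, and $X$ a bounded moment of order $k$. We prove that an efficient $\sqrt n$-consistent estimator exists if
$$s>d/4\quad\text{and}\quad d/(js)+d/k<1 .$$
When the moment bounds are large enough, no estimator is uniformly $\sqrt n$-consistent if either inequality is strictly reversed. For light tails the minimax rate is then $n^{-1/2}+n^{-qs/(qs+d)}$ with $q=\min(j,4)$, up to a factor $n^{o(1)}$. This joins the two known rates, which correspond to $q=1$ and $q=4$.

AMS Subject Classification: 62G05, 62G20

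Key words: entropy, $\sqrt n$-consistency, efficiency, minimax rate, densities with unbounded support

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with an unknown density $f$. We want to estimate
$$H(f)=-\int f(x)\ln f(x)\,dx \tag{1.1}$$
from $X_1,\dots,X_n$. For $d=1$, Tsybakov and van der Meulen (1992) showed that the rate $1/\sqrt n$ can be reached although $f$ comes arbitrarily close to zero. They used a truncated form of the estimator of Kozachenko and Leonenko (1987). Besides two derivatives, their main assumptions were
$$\int f e^{-bf}\le Cb^{-1},\qquad b>0, \tag{1.2}$$
$$\int f(x)\Big(\frac{\sup_{|z-x|\le a}f(z)}{f(x)}\Big)^j dx<\infty,\qquad j=1,2,3. \tag{1.3}$$
Their result raises the question of what $\sqrt n$-consistency really requires, in any dimension and for any estimator. The later work falls into three cases.

1) *Densities bounded away from zero on a compact support.* The critical smoothness is $s=d/4$. Above it there are efficient estimators (Laurent (1996)). Below it no estimator converges faster than $n^{-4s/(4s+d)}$ (Birgé and Massart (1995)). For $d=1$ this rate was attained by Kerkyacharian and Picard (1996).

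2) *Smooth densities which may vanish.* For $s\le2$ and compact support or light tails, Han, Jiao, Weissman and Wu (2020) found the much slower rate $n^{-s/(s+d)}$, up to logarithms. Nearest neighbour estimators nearly attain it on the torus (Jiao, Gao and Han (2018)), and under (1.2) when $s=2$ (Zhao and Lai (2020)). Here $\sqrt n$-consistency requires $s\ge d$.

3) *Densities whose derivatives are small where $f$ is small.* Delattre and Fournier (2017) obtain $\sqrt n$-consistent estimators in all dimensions under conditions of this type. Berrett, Samworth and Yuan (2019) obtain efficient ones. They need $s>d/2$, a moment of order $k>d$, and ratios of the derivatives to $f$ which grow more slowly than every power of $1/f$.

In this paper we show that these cases belong to one scale, whose parameter is the exponent $j$ in (1.3). That condition was originally used only to bound a variance. If the local supremum in it is replaced by the local Hölder norm, it determines the minimax rate. For light tails this rate is, up to a factor $n^{o(1)}$,
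$$n^{-1/2}+n^{-qs/(qs+d)},\qquad q=\min(j,4). \tag{1.4}$$
Thus one, two, three and four moments of the ratio give the critical smoothness $d$, $d/2$, $d/3$ and $d/4$, and further moments give nothing more. If $X$ has only $k$ moments, the conditions for $\sqrt n$-consistency become $s>d/4$ and $d/(js)+d/k<1$. We also find the rate for Hölder densities of any smoothness under (1.2) and its heavy-tailed versions. The cases of equality in these conditions are not decided.

Theorem 1 gives one estimator which is efficient in all the open regions concerned. It needs only an upper bound on $s$. Near a zero of $f$, the sets on which $f$ keeps its order of magnitude can be very thin, so we average over pieces of estimated level sets instead of balls. We then estimate the logarithm of the *expectation* of the resulting density estimator. This leaves a bias which is quadratic in the approximation error. Theorem 2 adds a correction for $s<d/4$, and Theorem 3 gives the lower bounds.

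## 2. The results

We write $|x|$ for the maximum norm, $|E|$ for Lebesgue measure and $P$ for the law of $X$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $f$.

Let $s>0$. The Hölder norm $\|f\|_{s,V}$ is the largest of the suprema over $V$ of the absolute partial derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constants on $V$, with exponent $s+1-\lceil s\rceil$, of the derivatives of order $\lceil s\rceil-1$. Put
$$F(x)=\|f\|_{s,\{y:\,|y-x|<1\}} .$$
For $j\ge1$, $0<k\le\infty$ and $L\ge1$, let $\mathcal B(s,j,k,L)$ be the class of densities satisfying

(B1) $E\,(F(X)/f(X))^j\le L$.

(B2) $E|X|^k\le L$ if $k<\infty$, and $E\exp(|X|^{1/2})\le L$ if $k=\infty$.

Gaussian and Student densities satisfy (B1) for all $s,j$ and suitable $L$. Every compactly supported Hölder density satisfies it with $j=1$. The product of $x_1^2$ and the standard Gaussian density satisfies it exactly when $j<3/2$.

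We consider two related classes. For $0<\alpha\le1$, the class $\mathcal A(s,\alpha,L)$ is defined by

(A1) $\|f\|_{s,\mathbb R^d}\le L$.

(A2) $\int fe^{-bf}\le Lb^{-\alpha}$ for all $b>0$.

The class $\mathcal S(j,k,L)$ is defined by (B2) and $\int|\nabla f^{1/j}|^j\le L$, with a weak gradient. This bounds the $j$-th moment of the score $\nabla\ln f(X)$.

All three classes are treated through a larger one. For $\kappa>0$, let $\mathcal C(s,\kappa,L)$ be the class of densities satisfying

(C1) $E\exp(|\ln f(X)|/L)\le L$.

(C2) For every $m\in(0,1]$ there are at most $Lm^{-\kappa}$ Borel sets $E_i$, with $P(\bigcup E_i)\ge1-m$, and numbers $\rho_i\in[m^L/L,\,Lm^{-L}]$ with the following property. The diameter of $E_i$ is at most $\rho_i$, and for each $x\in E_i$ there is a polynomial $T_x$ of degree less than $s$ such that
$$|f(y)-T_x(y)|\le f(x)\,(|y-x|/\rho_i)^s,\qquad |y-x|\le\rho_i. \tag{2.1}$$

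**Lemma 1.** *For a suitable $L'$:*

(i) *$\mathcal B(s,j,k,L)\subset\mathcal C(s,\kappa,L')$ if $\kappa>d/(js)+d/k$;*

(ii) *$\mathcal S(j,k,L)\subset\mathcal C(1,\kappa,L')$ if $j>d$ and $\kappa>d/j+d/k$;*

(iii) *$\mathcal A(s,\alpha,L)\subset\mathcal C(s,\kappa,L')$ if $1+\kappa>(s+d)/(\alpha s)$.*

Define
$$H_n^*=-\frac1n\sum_{i=1}^n\ln f(X_i),\qquad \mathcal R_n(\mathcal F)=\inf_{\widehat H}\sup_{f\in\mathcal F}\big(E(\widehat H-H(f))^2\big)^{1/2}.$$
We call $H_n$ *efficient on* $\mathcal F$ if $\sup_{\mathcal F}nE(H_n-H_n^*)^2\to0$. On our classes this implies uniform mean squared $\sqrt n$-consistency and
$$\sqrt n\,(H_n-H(f))\xrightarrow{\mathcal D}\mathcal N(0,\operatorname{Var}\ln f(X)).$$
This variance is the local asymptotic minimax bound (Levit (1978)).

**Theorem 1.** *For every positive integer $s_0$ there is an estimator $H_n$, depending only on $n,d,s_0$, such that for all $s\le s_0$, $\kappa>0$, $L\ge1$ and $n\ge3$,*
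$$\sup_{f\in\mathcal C(s,\kappa,L)}E(H_n-H_n^*)^2\le\frac{C}{n\ln n}+C(\ln n)^C\big(n^{-2s/d}+n^{-1/(1+\kappa)}\big)^2 .$$

**Theorem 2.** *Let $s<d/4$ and $\kappa>d/(js)$. Then for $n\ge3$,*
$$\mathcal R_n(\mathcal B(s,j,\infty,L))\le C(\ln n)^C\big(n^{-4s/(4s+d)}+n^{-1/(1+\kappa)}\big).$$

To state the lower bounds put
$$r(s,j,k)=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \Big(1+\frac d{js}+\frac dk\Big)^{-1}\Big\},\qquad r'(s,\alpha)=\min\Big\{\frac12,\ \frac{\alpha s}{s+d}\Big\}.$$
In the rest of this section $L$ exceeds a constant which depends on the other parameters of the class.

**Theorem 3.** *As $n\to\infty$,*
$$\mathcal R_n(\mathcal B)\ge n^{-r(s,j,k)-o(1)},\qquad \mathcal R_n(\mathcal S)\ge n^{-r(1,j,k)-o(1)},\qquad \mathcal R_n(\mathcal A)\ge n^{-r'(s,\alpha)-o(1)} .$$

Combining the theorems with Lemma 1, and letting $\kappa$ decrease to its bound, we get the following corollaries. The first is the main result.

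**Corollary 1.** *Let $\mathcal B=\mathcal B(s,j,k,L)$ and $s\le s_0$.*

(i) *If $s>d/4$ and $d/(js)+d/k<1$, then $H_n$ is efficient on $\mathcal B$.*

(ii) *If $s<d/4$ or $d/(js)+d/k>1$, then $\sqrt n\,\mathcal R_n(\mathcal B)\to\infty$.*

(iii) *If $k=\infty$, or $s\ge d/4$, or $j\le2$, then $\mathcal R_n(\mathcal B)=n^{-r(s,j,k)+o(1)}$. For $k=\infty$ this is (1.4).*

For (iii), note that $2s/d\ge r(s,j,k)$ when $s\ge d/4$ or $j\le2$, so that Theorem 1 suffices in these cases.

**Corollary 2.** *We have $\mathcal R_n(\mathcal A(s,\alpha,L))=n^{-r'(s,\alpha)+o(1)}$. If $(2\alpha-1)s>d$ and $s\le s_0$, then $H_n$ is efficient on this class.*

**Corollary 3.** *If $d\le3$ and $1/j+1/k<1/d$, then $H_n$ is efficient on $\mathcal S(j,k,L)$. If $d\ge5$ or $1/j+1/k>1/d$, then $\sqrt n\,\mathcal R_n(\mathcal S(j,k,L))\to\infty$.*

For example, when $d=1$ and $s=2$, the power $b^{-1}$ in (1.2) can be replaced by $b^{-\alpha}$ for every $\alpha>3/4$ and for no $\alpha<3/4$. Condition (1.3) is then not needed.

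## 3. Proof of Theorem 1

Set
$$\ell=\lceil\ln n\rceil,\quad \nu=\lfloor n/\ell^2\rfloor,\quad \varepsilon=\ell^{-5},\quad \eta=\ell^{-6},\quad \Gamma=\ell^3,\quad m_n=n^{-1/(1+\kappa)} .$$
Note that $m_n^{-\kappa}=nm_n$. We write $a\preceq b$ for $a\le C\ell^Cb$. "With high probability" means with probability at least $1-Cn^{-4}$.

We put $H_n=0$ for $n$ below a constant depending on $d,s_0$. Since $|H_n|\le C\ell^2$ will hold in all cases, we may assume that $n$ is large. We set aside $\ell+2$ subsamples of size $\nu$. The other $n'$ observations form the main sample.

Polynomials have degree less than $s_0$, and dyadic cubes are half-open. We use the Remez inequality of Brudnyi and Ganzburg (1973): for a cube $Q$, a measurable set $E\subset Q$ and a polynomial $T$,
$$\sup_Q|T|\le(4d|Q|/|E|)^{s_0}\sup_E|T|. \tag{3.1}$$

**The pilot estimator.** We first estimate $f$ with a small relative error outside a small set. The selection rule is a penalized, multiplicative variant of those of Yatracos (1985) and Birgé (2006). We write $G(A)=\int_Ag$.

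**Lemma 2.** *From the first two subsamples one can construct a function $g\ge0$ with bounded support, $\int g\le2$, and positive values in $[2^{-\ell^2},C2^{\ell^2}]$, such that with high probability*
$$P(B)+G(B)\preceq m_n,\qquad\text{where } B=\{|f-g|>\varepsilon g/4\}. \tag{3.2}$$

*Proof.* Let $W$ be the union of the dyadic cubes of side $2^{\ell^2}$ which contain a point of the first subsample. Take the sets $E_i$ of (C2) for $m=m_n$. They meet at most $Cnm_n$ cubes of that side. With high probability, $W$ contains every such cube whose probability is at least $\ell^2/\nu$. By (C1), the set
$$E=W\cap\{n^{-L}\le f\le n^L\}\cap\bigcup E_i$$
then satisfies $P(E^c)\preceq m_n$.

Call a *patch* a function $T\,1_Q1\{T\ge\tau\}$ of the following kind. The cube $Q\subset W$ is dyadic. Its side and $\tau$ are powers of 2 in $[2^{-\ell^2},2^{\ell^2}]$. In the coordinates which turn $Q$ into the unit cube, the coefficients of the polynomial $T$ are multiples of $2^{-\ell^2}$ of modulus at most $2^{\ell^2}$. There are at most $e^{C\ell^2}$ patches.

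Let $\mathcal G$ consist of 0 and all maxima of patches which have integral at most 2. Let $N(g)$ be the least number of patches representing $g$, and put
$$\operatorname{pen}(g)=\ell^3(N(g)+1)/(\eta\nu).$$

We first show that $\mathcal G$ contains a good approximation of $f$. Let $\delta_i$ be the largest power of 2 not exceeding $\rho_i(\eta/40)^{1/s}$. In each dyadic cube $Q$ of side $\delta_i$ which meets $E_i\cap E$, choose $x\in Q\cap E_i\cap E$ with $f(x)\le2\inf_{Q\cap E_i\cap E}f$. Then $|f-T_x|\le\eta f(x)/40$ on $Q$. The mean of $|T_x|$ over $Q$ is at most $\delta_i^{-d}+n^L$, so the coefficients of $T_x$ are at most $n^C$. Rounding them gives an admissible $T$ with $|f-T|\le\eta f(x)/20$ on $Q$.

Choose $\tau\in(f(x)/8,f(x)/4]$. The resulting patch is positive on $Q\cap E_i\cap E$, and $|f-T|\le\eta T$ wherever it is positive. The maximum $g^*$ of these patches therefore belongs to $\mathcal G$ and satisfies
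$$g^*>0\text{ on }E,\qquad |f-g^*|\le\eta g^*\text{ on }\{g^*>0\},\qquad \operatorname{pen}(g^*)\preceq m_n. \tag{3.3}$$

Now let $A(g,g')=\{g-g'>4\eta(g+g')\}$, and let $P_\nu$ be the empirical measure of the second subsample. We have $\sum_{\mathcal G}e^{-\ell^3(N(g)+1)}\le2e^{-\ell^3}$. Bernstein's inequality and a union bound show that, with high probability, for all $g,g'\in\mathcal G$ and $A=A(g,g')$,
$$|P_\nu(A)-P(A)|\le\eta P(A)+\operatorname{pen}(g)+\operatorname{pen}(g').$$
Together with (3.3) this gives, for $A=A(g^*,g')$ and $A=A(g',g^*)$,
$$|P_\nu(A)-G^*(A)|\le3\eta G^*(A)+2P(E^c)+\operatorname{pen}(g^*)+\operatorname{pen}(g'). \tag{3.4}$$

Define the pilot $g$ as a minimizer over $\mathcal G$ of
$$\operatorname{pen}(g)+\max_{g'\in\mathcal G}\ \max_{A\in\{A(g,g'),A(g',g)\}}\big[\,|P_\nu(A)-G(A)|-3\eta G(A)-\operatorname{pen}(g')\big]_+ .$$
By (3.4) the minimum is $\preceq m_n$, and in particular $\operatorname{pen}(g)\preceq m_n$. For $A=A(g,g^*)$ and $A=A(g^*,g)$ it follows that
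$$4\eta(G+G^*)(A)\le|G(A)-G^*(A)|\le3\eta(G+G^*)(A)+C\ell^Cm_n .$$
Hence both sets have $G$-, $G^*$- and $P$-measure $\preceq m_n$. Outside them, either $g=g^*=0$, which happens only in $E^c$, or $|f-g|\le C\eta g\le\varepsilon g/4$. ∎

From now on we condition on the first two subsamples and put $S=\{g>0\}$. The constructions make sense for every $g\in\mathcal G$. In the error bounds we assume (3.2).

**The cells.** For $t$ a power of 2 let $\Lambda_t=\{t\le g<2t\}$. At most $C\ell^2$ of these sets are nonempty. We cut them into pieces on which polynomial projection is stable. The determinant argument used for this is adapted from the outlier removal of Dunagan and Vempala (2004).

**Lemma 3.** *Let $U\subset S$ be a Borel set and $n\ell^{-20}\le K\le n^2$. From $g,U,K$ one can construct finitely many disjoint sets $\Delta\subset U$, called cells. Each lies in one $\Lambda_t$ and in an associated dyadic cube, whose side is called the size of the cell. Let $\Pi(x,y)$ be the kernel of the orthogonal projection in $L_2(dx)$ onto the functions which are polynomial on each cell and vanish elsewhere. Then:*

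(a) *$1/(2K)\le G(\Delta)\le2/K$, $\ |\Pi|\le\Gamma Kt$ on $\Delta\times\Delta$, and $\int|\Pi(x,y)|dy\le\Gamma$.*

(b) *In any dyadic cube of side $\delta\le2^{\ell^2}$, the points of $U$ not covered by cells of size at most $\delta$ have $G$-measure at most $C\ell^2/K$.*

(c) *For each $m\in[m_n,1]$, every $x\in U$ outside a set of $G$-measure $\preceq m$ lies in a cell and satisfies*
$$|\Pi f(x)-f(x)|/g(x)\preceq(Km^{1+\kappa})^{-s/d}.$$

*Proof.* Fix $t$ and put $v=1/(Kt)$. Let $V_0$ be a set of volume $v$ in a dyadic cube $Z$ of side $2^{\ell^2}$. Let $\psi$ be the vector of an orthonormal basis of the polynomials in $L_2(Z)$, and $D$ its length. Define
$$M_i=\int_{V_i}\psi\psi^\top,\qquad V_{i+1}=\{x\in V_i:\ \psi(x)^\top M_i^{-1}\psi(x)\le\Gamma/v\}.$$
Since $\int_{V_i}\psi^\top M_i^{-1}\psi=D$, one step removes volume at most $Dv/\Gamma\le v/4$. Moreover,
$$\ln\det M_{i+1}-\ln\det M_i\le\operatorname{tr}(M_i^{-1}M_{i+1})-D\le-\Gamma|V_i\setminus V_{i+1}|/v .$$

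Suppose that there is a first $i$ with $|V_i|<v/2$. Then $|V_i|\ge v/4$, and $\det M_i\le e^{-\Gamma/2}$ because $\det M_0\le1$. On the other hand, any polynomial satisfies $T^2\le2\int_{V_i}T^2/|V_i|$ on at least half of $V_i$. By (3.1), all eigenvalues of $M_i$ are therefore at least $c(v/|Z|)^{2s_0+1}\ge e^{-C\ell^2}$. This contradicts $\Gamma=\ell^3$.

Thus $\Delta=\bigcap V_i$ has volume between $v/2$ and $v$. Its Gram matrix is $M=\lim M_i$, and $\psi^\top M^{-1}\psi\le\Gamma/v$ on $\Delta$. By the Cauchy–Schwarz inequality, its projection kernel $\psi(x)^\top M^{-1}\psi(y)$ is bounded by $\Gamma/v$.

Now go through the dyadic cubes which meet $S$ and have volume at least $v$ and side at most $2^{\ell^2}$, in order of increasing side. As long as the part of $Q\cap U\cap\Lambda_t$ not yet covered has volume at least $v$, choose $V_0$ in it and extract a cell $\Delta$ as above, associated with $Q$. Do this for every $t$. Then (a) holds. After a cube has been treated, its uncovered part has $G$-measure at most $2tv=2/K$ for each $t$. The same is trivially true of cubes of volume less than $v$. This proves (b).

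For (c), take the sets $E_i$ of (C2). Put $\theta=\min\{1,(Km^{1+\kappa})^{-1/d}\}$, and let $\delta_i$ be the largest power of 2 not exceeding $\theta\rho_i$. Cover each $E_i$ by dyadic cubes of side $\delta_i$. In all this takes at most $Cm^{-\kappa}\theta^{-d}\preceq Km$ cubes. By (b) and (3.2), outside a set of $G$-measure $\preceq m$, every $x\in U$ lies in some $E_i\setminus B$ and in a cell of size at most $\delta_i$. On that cell $|f-T_x|\le2g(x)\theta^s$ by (2.1). Since $\Pi$ reproduces polynomials, $|\Pi f(x)-f(x)|\le2(1+\Gamma)g(x)\theta^s$. ∎

Bounds of the type (c) will be integrated as follows. Let $0\le e\preceq1$ on a subset of $S$. Suppose that, for each $m\in[m_n,1]$, we have $e\preceq\beta(m)$ outside a set of $G$-measure $\preceq m$, where $\beta$ is a sum of positive multiples of powers of $m$. Then
$$\int e\,dG\preceq\beta(1)+m_n\beta(m_n)+m_n. \tag{3.5}$$
Indeed, take $m=2^{-i}\ge m_n$ and classify the points by the first $i$ for which they are not exceptional. Class $i$ contributes $\preceq2^{-i}\beta(2^{-i})$, and the unclassified points contribute $\preceq m_n$. Finally, a power of $m$ is largest at an endpoint of $[m_n,1]$.

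**The estimator.** Apply Lemma 3 with $U=S$ and $K=n\ell^{-20}$. Denote the remaining subsamples by $X_{r,1},\dots,X_{r,\nu}$, $r=1,\dots,\ell$. For $x\in S$ put
$$\hat f_r(x)=\frac1\nu\sum_{i=1}^\nu\Pi(x,X_{r,i}),$$
and let $\hat u_r(x)$ be $\hat f_r(x)/g(x)-1$ truncated to $[-\varepsilon,\varepsilon]$. Define
$$\lambda=\sum_{r=1}^\ell\frac{(-1)^{r+1}}r\,\hat u_1\cdots\hat u_r,$$
$$H_n=\int_Sg(1+\hat u_1)-\frac1{n'}\sum\big[\ln g(X_i)+\lambda(X_i)+1\big]1_S(X_i), \tag{3.6}$$
where the last sum is over the main sample. Unbiased estimation of a Taylor polynomial is a classical device; see Nemirovski (2000).

Let $H_n'$ be the average of $-\ln f$ over the main sample. By (C1),
$$E(H_n'-H_n^*)^2=(1/n'-1/n)\operatorname{Var}\ln f(X)\le C/(n\ell). \tag{3.7}$$
Put $\zeta=(\ln g+\lambda+1)1_S-\ln f-1$. Then $H_n-H_n'=I_1+I_2+I_3$, where
$$I_1=\int f\zeta-\frac1{n'}\sum\zeta(X_i),\qquad I_2=\int_B\big[g(1+\hat u_1)-f-f\zeta\big],$$
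$$I_3=\int_{S\setminus B}\big[g(1+\hat u_1)-f+f\ln(f/g)-f\lambda\big].$$

**Estimation of $I_1$ and $I_2$.** We have $|\zeta|\le C\varepsilon$ on $S\setminus B$, and $|\zeta|\le C\ell^2+|\ln f|$ on $B$. Elsewhere $f=0$. Splitting at $|\ln f|=2L\ln n$ and using (C1), we find
$$\int_Bf(1+|\ln f|)^2\preceq P(B)+1/n\preceq m_n .$$
Hence
$$EI_1^2\le C\varepsilon^2/n,\qquad |I_2|\preceq m_n. \tag{3.8}$$

**Estimation of the variance of $I_3$.** The derivative of the integrand with respect to $\hat u_1$ is $g-f(1+O(\varepsilon))=O(\varepsilon g)$. With respect to $\hat u_r$, $r\ge2$, it is $O(\varepsilon^{r-1}g)$. By Lemma 3(a) and the symmetry of $\Pi$, changing one observation $X_{r,i}$ changes $g\hat u_r$ by at most $2\Gamma/\nu$ in $L_1$. The Efron–Stein inequality gives
$$\operatorname{Var}I_3\le C\varepsilon^2\Gamma^2/\nu\le C/(n\ell^2). \tag{3.9}$$

**Estimation of the mean of $I_3$.** Put $u=f/g-1$, $\bar u=E\hat u_1$ and $\bar f=g(1+\bar u)$. By independence, $E\lambda=\ln(1+\bar u)+O(\varepsilon^\ell)$. Thus
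$$EI_3=J+O(\varepsilon^\ell),\qquad J=\int_{S\setminus B}\big[f\ln(f/\bar f)-f+\bar f\,\big], \tag{3.10}$$
and $0\le J\le C\int_{S\setminus B}(u-\bar u)^2dG$.

Call a cell *heavy* if $P(\Delta)>4/K$. Since $P(\Delta\setminus B)\le3/K$, a heavy cell has $P(\Delta\cap B)\ge G(\Delta)/2$. So the heavy cells have total $G$-measure $\preceq m_n$.

Let $x\notin B$ lie in a cell which is not heavy. The variable $\Pi(x,X)/g(x)$ is bounded by $\Gamma K$ and has second moment at most $4\Gamma^2K$. By Bernstein's inequality,
$$\Pr\{|\hat f_1(x)-\Pi f(x)|>\varepsilon g(x)/4\}\le2\exp\big(-c\nu\varepsilon^2/(\Gamma^2K)\big)\le2e^{-c\ell^2}.$$
If $|\Pi f-f|\le\varepsilon g/2$ at $x$, truncation occurs only on this event, and so $|\bar f-\Pi f|\le g/n$ at $x$. Otherwise we use $|u-\bar u|\le2\varepsilon$. In both cases
$$|u-\bar u|\le4|\Pi f-f|/g+1/n .$$
By Lemma 3(c), for each $m\in[m_n,1]$,
$$|u-\bar u|\preceq(nm^{1+\kappa})^{-s/d}+1/n\quad\text{outside a set of $G$-measure}\preceq m. \tag{3.11}$$
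Now (3.5) gives $J\preceq n^{-2s/d}+m_n$.

Together with (3.7)–(3.10) this proves the required bound on the event (3.2). The complementary event contributes at most $C\ell^4n^{-4}$. ∎

## 4. Proof of Theorem 2

By Lemma 1, Section 3 applies with $s_0=\lceil s\rceil$. It shows that, on the event (3.2), $H_n-J-H(f)$ has conditional root mean square $\preceq n^{-1/2}+m_n$. It therefore suffices to estimate $J$ with root mean square error $\preceq\omega_n$, where
$$\omega_n=n^{-4s/(4s+d)}+m_n .$$
We subtract this estimate from $H_n$ and truncate the result to $[-\ell,\ell]$. Since $|H(f)|\le C$, events of probability $Cn^{-4}$ can then be ignored.

We take four further subsamples of size $\nu$ from the main sample. Their dependence on $H_n$ is harmless, because the two errors are bounded separately. The construction may use the parameters of the class.

**A set on which $f/g$ is bounded.** Choose $\mu_n=C\ell^Cm_n\ge m_n$ so that (3.2) gives $G(B)\le\mu_n/2$. Consider the sets $\Lambda=Z\cap\Lambda_t$, where $Z$ is a dyadic unit cube meeting $[-\ell^2,\ell^2]^d$. Retain $\Lambda$ if $\mu=G(\Lambda)\ge\mu_n$. The number of these sets is $\preceq1$. By (B2) and (3.2), the part of $S$ which is not retained has $G$-measure $\preceq m_n$.

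For a retained set we have $P(\Lambda\setminus B)\ge\mu/4$. On $\Lambda\setminus B$ we have $f\le3t$ and $F\ge\|f\|_{s,Z}$. Hence (B1) gives
$$\|f\|_{s,Z}\le Ct\mu^{-1/j}. \tag{4.1}$$

Call a cell used in (3.6) *safe* if it lies in a retained $\Lambda$, has size at most $\mu^{1/(js)}$, and has empirical measure at most $8/K$ in the first further subsample. Let $U$ be the union of the safe cells.

By Chernoff's bound, with high probability all cells with $P(\Delta)\le4/K$ pass the last test and all cells with $P(\Delta)>16/K$ fail it. Condition on such an outcome. By Lemma 3(b), the first two requirements remove from a retained $\Lambda$ a $G$-measure $\preceq\mu^{-d/(js)}/K\preceq m_n$. The heavy cells also have $G$-measure $\preceq m_n$.

On a safe cell, $f$ is within $Ct$ of a polynomial by (4.1). Therefore $f\le|\Pi f|+C\Gamma t\le C\Gamma t$ there. We have shown that
$$G(S\setminus U)\preceq m_n,\qquad f/g\preceq1\ \text{ on }U. \tag{4.2}$$

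**Approximation of $J$.** As in Kerkyacharian and Picard (1996), different resolutions are used for terms of different degree. Put
$$K_2=n^{2d/(4s+d)},\qquad K_1=(nK_2)^{1/2},$$
so that $n\le K_1\le K_2\le n^2$. Let $\Pi_i$ be given by Lemma 3 for $U$ and $K_i$, and set $y=\Pi_1f/g-1$, $z=\Pi_2f/g-1$. By (4.2), $|u|,|y|,|z|\preceq1$ on $U$, and each cell of $\Pi_i$ has probability $\preceq1/K_i$.

On $S\setminus B$ the integrand of $J$ equals
$$g\Big[\frac{(u-\bar u)^2}{2(1+\bar u)}-\frac{(u-\bar u)^3}{6(1+\bar u)^2}+O\big((u-\bar u)^4\big)\Big].$$
We use the identities
$$(u-\bar u)^2=(z-\bar u)(2u-z-\bar u)+(u-z)^2,$$
$$(u-\bar u)^3=(y-\bar u)^2(3u-2y-\bar u)+(u-y)^2(u+2y-3\bar u),$$
and define
$$J'=\int_U\Big[\frac{(z-\bar u)(2u-z-\bar u)}{2(1+\bar u)}-\frac{(y-\bar u)^2(3u-2y-\bar u)}{6(1+\bar u)^2}\Big]dG .$$
By (3.2) and (4.2),
$$|J-J'|\preceq m_n+\int_U\big[(u-z)^2+(u-y)^2|u-\bar u|+|u-y|^3+(u-\bar u)^4\big]dG .$$
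By Lemma 3(c) and (3.11), we may apply (3.5) with
$$\beta(m)=(K_2m^{1+\kappa})^{-2s/d}+(K_1^2n\,m^{3(1+\kappa)})^{-s/d}+(nm^{1+\kappa})^{-4s/d}.$$
Here $\beta(m_n)\le3$. Since $K_1^2n\ge K_2^2$ and $n^2\ge K_2$, we also have $\beta(1)\le3K_2^{-2s/d}$. Thus $|J-J'|\preceq\omega_n$.

**Estimation of $J'$.** After expansion, $J'$ is a sum of a bounded number of terms
$$\int_Ua(\bar u)\,(\Pi_if/g)^p\,(f/g)^b\,dG .$$
Here $b\in\{0,1\}$, and $a(w)=\sum a_rw^r$ is a fixed function analytic for $|w|<1$. The degree $p+b$ is at most 3 for $i=1$ and at most 2 for $i=2$.

In each term replace $a(\bar u)$ by $\sum_{r=0}^\ell a_r\hat u_1\cdots\hat u_r$. Replace each of the $p+b$ occurrences of the measure $f(x)dx$ by the empirical measure of a different one of the three remaining subsamples. The bias is $\preceq(2\varepsilon)^\ell$.

Given the $\hat u_r$, and if $p+b\ge1$, this is a multisample $U$-statistic of order $p+b$. By Lemma 3(a) its kernel has modulus $\preceq K_i^{p+b-1}$. If the order is at least two, the kernel vanishes unless all arguments lie in one cell. Integrating out all but $h\ge1$ arguments gives a function of modulus $\preceq K_i^{h-1}$ which is nonzero with probability $\preceq K_i^{1-h}$. By Hoeffding's variance formula, the conditional variance is
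$$\preceq\sum_{h=1}^{p+b}\frac{K_i^{h-1}}{n^h}\le\frac1n+\frac{K_2}{n^2}+\frac{K_1^2}{n^3}\le3\omega_n^2 .$$

The conditional mean changes by $\preceq1/n$ when one observation $X_{r,i}$ is changed. Its variance is therefore $\preceq1/n$ by the Efron–Stein inequality. This proves the theorem. ∎

## 5. Proof of Theorem 3

Let $f_0$ be one of the smooth densities $w$ introduced below. Choose a smooth function $b$ with compact support in $\{f_0>0\}$ such that $\int b=0$ and $\int b\ln f_0\ne0$. Le Cam's two-point argument for $f_0\pm cn^{-1/2}b$ gives $\mathcal R_n\ge cn^{-1/2}$.

For the other terms we use priors with equal moments, following Birgé and Massart (1995) and Lepski, Nemirovski and Spokoiny (1999). Fix now a nonzero $C^\infty$ function $b$ supported inside the unit cube, with $\int b=0$ and $|b|\le1$.

Suppose that a density $f_0$ satisfies $t\le f_0\le Ct$ on $N$ disjoint cubes $Q_i$ of side $h\le1$. Let $b_i$ be the copy of $b$ on $Q_i$, with the same supremum. Put $p=th^d$ and
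$$f_\xi=f_0+t\sum_{i=1}^N\xi_ib_i,\qquad |\xi_i|\le a\le1/2 .$$
The perturbation has Hölder norm at most $Ctah^{-s}$, and $f_0/2\le f_\xi\le3f_0/2$. The quantities $f_0,t,h,N,a$ may depend on $n$.

**Lemma 4.** *Let $M\ge2$ be a fixed even integer, and let all $f_\xi$ belong to $\mathcal F$. If*
$$np\le1,\qquad N(np)^Ma^{2M}\to0,\qquad a^{M-1}\sqrt N\to\infty,$$
*then $\mathcal R_n(\mathcal F)\ge cNpa^M$ for large $n$.*

*Proof.* Let $\pi_0$ and $\pi_1$ give weight $2^{1-M}\binom Ml$ to the points $a(2l/M-1)$, $0\le l\le M$, with $l$ even and odd respectively. The formula for finite differences gives, for smooth $\varphi$ and some $|\theta|\le a$,
$$\int\varphi\,d(\pi_0-\pi_1)=2^{1-M}(2a/M)^M\varphi^{(M)}(\theta). \tag{5.1}$$
In particular the moments of order less than $M$ agree. Draw the $\xi_i$ independently, all from $\pi_0$ or all from $\pi_1$.

Up to a constant, $-H(f_\xi)=\sum\varphi_i(\xi_i)$, where $\varphi_i(\xi_i)=\int_{Q_i}f_\xi\ln(f_\xi/t)$. We have
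$$|\varphi_i'|\le Cp,\qquad \varphi_i^{(M)}=(M-2)!\int_{Q_i}(tb_i)^Mf_\xi^{1-M}\ge cp .$$
By (5.1), the two prior means of the entropy differ by at least $cNpa^M$. Its standard deviations are at most $Cap\sqrt N$, which is of smaller order.

The allocation of the observations to the cubes and to the complement of their union has a law which does not depend on $\xi$. Given this allocation, different cubes are independent under both mixtures, and the points outside the cubes have the same law. If $Q_i$ contains $r$ points, their mixture density relative to the case $\xi=0$ is
$$\int\prod_{l=1}^r\big(1+\theta\,tb_i(x_l)/f_0(x_l)\big)\,d\pi(\theta)\ge2^{-r},\qquad \pi\in\{\pi_0,\pi_1\}.$$
The two densities coincide if $r<M$, and differ by at most $2^{r+1}a^M$ otherwise. The probability of $r$ points in $Q_i$ is at most $(Cnp)^r/r!$. By subadditivity, the squared Hellinger distance between the two mixtures is at most
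$$CNa^{2M}\sum_{r\ge M}8^r(Cnp)^r/r!\le CN(np)^Ma^{2M}\to0 .$$
An estimator with maximal root mean square error $o(Npa^M)$ along a subsequence would give a consistent test between the mixtures. This is impossible. ∎

**The classes $\mathcal B$ and $\mathcal S$.** Let $w$ be the density proportional to $\exp\{-2(1+\sum x_i^2)^{1/2}\}$. Its ratio $F/f$ is bounded. The same holds for $w_R=R^{-d}w(\cdot/R)$, uniformly in $R\ge1$.

Suppose first that $s<d/4$. Take $f_0=w$ and $M=2$. Divide the unit cube into $N=h^{-d}\asymp n^{2d/(4s+d)}\ln n$ cubes, and put $a=h^s/2$. All $f_\xi$ belong to $\mathcal B$ for large $L$. Since $n^2h^{d+4s}\to0$, the conditions of Lemma 4 hold, and
$$\mathcal R_n(\mathcal B)\ge ch^{2s}=n^{-4s/(4s+d)-o(1)} .$$

Now let $s$ be arbitrary and put $\kappa=d/(js)+d/k$. We place a rough component of mass $m\to0$ in the tail. Let
$$f_0=(1-m)w+mw_R,\qquad h=m^{1/(js)},\qquad a=1/2,$$
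with $R=m^{-1/k}$ if $k<\infty$, and $R=\ln(1/m)$ if $k=\infty$. On the unit neighbourhood of $[R,2R]^d$ we have $f_0\asymp mR^{-d}$. Choose $t$ of this order and $N\asymp(R/h)^d$ cubes in $[R,2R]^d$.

For $f_\xi$, the ratio $F/f$ is at most $Ch^{-s}$ on that neighbourhood, whose probability is at most $Cm$. Elsewhere the ratio is bounded. Its $j$-th moment is therefore at most $C(1+mh^{-sj})\le C$.

Condition (B2) also holds. For $k<\infty$ this follows from $mR^k=1$. For $k=\infty$ it follows from $(R|x|)^{1/2}\le(R+|x|)/2$. Finally,
$$Np\asymp m,\qquad p=m^{1+\kappa+o(1)}. \tag{5.2}$$

Fix $\gamma>0$ and take $m=n^{-(1+2\gamma)/(1+\kappa)}$. Then $N\to\infty$, and for large $n$ we have $np\le n^{-\gamma}$ and $N\le n^{1+3\gamma}$. Lemma 4 with $M>(1+3\gamma)/\gamma$ gives $\mathcal R_n(\mathcal B)\ge cm$. Since $\gamma$ is arbitrary, the bound for $\mathcal B$ follows.

All the densities used are smooth and positive, and for $s=1$ they satisfy $|\nabla f|\le CF$. So they also belong to $\mathcal S(j,k,L)$ for large $L$.

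**The class $\mathcal A$.** Here let $w$ be a $C^\infty$ density supported in $[-1,1]^d$ and positive in its interior. Put $x_0=(3,\dots,3)$ and
$$R=m^{(\alpha-1)/(\alpha d)},\qquad f_0=(1-m)w+mR^{-d}w(\cdot/R-x_0),\qquad h=m^{1/(\alpha s)},\qquad a=1/2 .$$
On the cube of side $R$ centred at $Rx_0$ we have $f_0\asymp m^{1/\alpha}=h^s$. Choose $t$ of this order and $N\asymp(R/h)^d$ cubes there. Then (A1) holds. For $u\le1$,
$$\int_{\{f_\xi\le u\}}f_\xi\le Cu+\min(m,CuR^d)\le Cu^\alpha ,$$
and integration by parts gives (A2). Relation (5.2) holds with $1+\kappa=(s+d)/(\alpha s)$, and we conclude as before. ∎

## 6. Proof of Lemma 1

(i) Put $\Phi=F/f\ge1$. By Taylor's formula, (2.1) holds at $x$ for every radius not exceeding $c\Phi(x)^{-1/s}$. Let $R_m=(2L/m)^{1/k}$ if $k<\infty$, and $R_m=\ln^2(2L/m)$ if $k=\infty$. By Markov's inequality, the set
$$\{x:\ |x|\le R_m,\ \Phi(x)\le(2L/m)^{1/j}\}$$
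has probability at least $1-m$. Cutting it by a grid of side $\rho=cm^{1/(js)}$ gives (C2).

Next, $f\ge f(x)/2$ within distance $c\Phi(x)^{-1/\min(s,1)}$ of $x$. Since $\int f=1$, this gives $f\le C\Phi^{d/\min(s,1)}$. Also, for all $u,R>0$,
$$P\{f\le u\}\le\Pr\{|X|>R\}+u(2R)^d .$$
Thus $f(X)$ and $1/f(X)$ both have polynomially decreasing tails, which proves (C1).

(ii) Fix $d<p<j$, and take the continuous version of $\psi=f^{1/j}$. Let $\Psi=(\mathcal M|\nabla\psi|^p)^{1/p}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Morrey's inequality gives $|\psi(y)-\psi(x)|\le C\Psi(x)|y-x|$, and the maximal theorem gives $\int\Psi^j\le C$. Hence $\Phi=1+\Psi/\psi$ satisfies $E\Phi(X)^j\le C$ and
$$|f(y)-f(x)|\le Cf(x)\Phi(x)|y-x|\qquad\text{for }|y-x|\le c/\Phi(x).$$
Now argue as in (i).

(iii) By (A2), $P\{f\le t\}\le eLt^\alpha$. Since $f\le L$, (C1)  follows. Take $t=(m/(eL))^{1/\alpha}$, and cut $\{f>t\}$ by a grid of side $\rho=c_1t^{1/s}$. For small $c_1$, (2.1) holds.

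It remains to count the cubes. On a cube containing a point $x$ with $f(x)>t$, we have $|f-T_x|\le Cc_1^st$ and $T_x(x)>t$. By (3.1), $|T_x|\ge2c_0t$ on at least half of the cube, where $c_0$ depends only on $s,d$. For small $c_1$ it follows that $f\ge c_0t$ there. Summing over dyadic levels of $f$ gives
$$|\{f\ge c_0t\}|\le Ct^{\alpha-1}\ln(2/t).$$
The number of cubes is therefore at most $Ct^{\alpha-1-d/s}\ln(2/t)\le Cm^{-\kappa}$. ∎

## 7. Conclusion

Under a moment condition on the ratio of the local Hölder norm to the density, efficient estimation of entropy is possible when $s>d/4$ and $d/(js)+d/k<1$. For large $L$, uniform $\sqrt n$-consistency fails when either inequality is strictly reversed. For light tails we have found the minimax exponent for every smoothness, dimension and ratio moment $j\ge1$.

Three matters remain open:

- We have not treated the boundaries $s=d/4$ and $d/(js)+d/k=1$, where factors of order $n^{o(1)}$ decide whether $\sqrt n$-consistency holds.
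- When $k<\infty$, $s<d/4$ and $j>2$ all hold, $\sqrt n$-consistency is impossible, but we have not determined the exact exponent.
- The estimator (3.6) involves an exhaustive search and large powers of $\ln n$. It shows what is statistically possible, and a practical version has still to be found.
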